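# What Maximum Manifold Capacity Representations Learn When Views Share Finite Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum Manifold Capacity Representations (MMCR) is a multi-view self-supervised learning method whose loss is usually explained as rewarding aligned and uniform embeddings. An encoder can be perfectly aligned and uniform only if the views share infinite mutual information. We ask what MMCR learns when the shared information is finite, and we answer for the global minimizers of the expected mini-batch loss over all encoders. With batch size $P$ and embedding dimension $D$, the alignment of every minimizer tends to zero like $1/\min(P,D)$. We find the exact asymptotic weight of every shared feature, at every ratio $P/D$ and without Gaussian or linearity assumptions. The optimal pretraining error peaks at $P=D$, whereas the feature weights decrease in both $P$ and $D$. We then show that the signal-to-noise ratio of cosine similarity has order $D/(D+\min(P,D)^2)$. If batch size and dimension are scaled up together, the dimension must therefore grow quadratically in the batch size to preserve this ratio. For image-text pairs, slower growth forces either a vanishing cross-modal ratio or asymptotically orthogonal covariances for the two modalities.

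## 1 Introduction

Multi-view self-supervised learning (MVSSL) trains an encoder on several views of each datum, such as crops of an image, or an image and its caption. MMCR, introduced by Yerxa et al. [2], averages the unit-norm embeddings of each datum's views and maximizes the nuclear norm of the matrix of averages. Schaeffer et al. [1] showed that encoders with perfect reconstruction and perfect uniformity nearly attain the best possible loss when $P\ll D$ or $P\gg D$. They also observed a double descent-like peak in the error at $P=D$.

Their image-text experiments leave a puzzle. Larger batches ended further from perfect reconstruction, and zero-shot accuracy fell beyond a moderate batch size [1, Section 7 and Appendix C]. They suggested increasing the dimension along with the batch size. Their theory does not settle this, because perfect reconstruction and uniformity require an image and its caption to determine the same continuous random variable.

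We therefore ask: **what do the minimizers of the MMCR loss look like when views share finite information, and how do they depend on $P$ and $D$?**

Earlier analyses cover different regimes. Population and full-batch losses have been related to eigenfunctions of the augmentation operator [4, 5, 6], including a full-batch statement for MMCR [2, Section 2.3]. Finite-batch optima have been studied for contrastive losses [9, 10], and for a related centroid loss [11], in settings that allow perfect alignment. Dai et al. [8] compute mini-batch biases of the Barlow Twins and VICReg objectives. We know of no description of MMCR minimizers that accounts for both imperfectly shared information and the batch size.

We prove four results.

1. For every data distribution and every $P,D$, no direction of a minimizer's embedding has second moment above $25K^2/\min(P,D)$, where $K$ is the number of views. Finite shared information then forces alignment to vanish (Section 3).
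2. The weight of each shared feature is given asymptotically by one scalar equation, valid at all ratios $P/D$, including $P=D$ (Section 4).
3. The signal-to-noise ratio of cosine similarity begins to deteriorate at $P\asymp\sqrt D$, well before the loss peaks (Section 5).
4. For image-text pairs, increasing $D$ does not restore alignment, and cross-modal signal must be traded against overlap between the modalities (Section 6).

## 2 Preliminaries

### 2.1 Multi-View Self-Supervised Learning (MVSSL)

A datum produces $K\ge2$ exchangeable views $V_1,\dots,V_K$ in a standard Borel space, each distributed as $V$. An *encoder* is a measurable map $f$ from views to $\mathbb S^{D-1}$. Each view includes an independent uniform seed, so randomized encoders are allowed. The operator
$$T\varphi(v)=\mathbb E[\varphi(V_2)\mid V_1=v]$$
is a self-adjoint contraction on square-integrable functions of $V$.

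**Definition 2.1 (Finite Shared Information).** The views *share finite information* if $T$ is trace class. We write $(\varphi_i)$ for an orthonormal eigenbasis containing the constant function, $\lambda_i$ for the eigenvalues, and $\tau=\sum_i|\lambda_i|$.

There are two main examples.

- If the views are conditionally independent augmentations of a datum $X$, then $T\succeq0$ and $\tau=1+\chi^2(X;V)$. Here $\chi^2$ denotes the $\chi^2$-mutual information (see [7]).
- If the views are an image and its caption in random order, an encoder is a pair $(f_{\rm im},f_{\rm tx})$. The nonzero eigenvalues of $T$ are $\pm\rho_i$, where $1=\rho_0\ge\rho_1\ge\cdots$ are the nonlinear canonical correlations.

**Definition 2.2 (Feature Weight and Alignment).** The *weight* of a unit-norm function $\varphi$ is $\omega(\varphi)=|\mathbb E[\varphi(V)f(V)]|^2$. The *alignment*, in the sense of [3], is
$$\mathcal A=\mathbb E[f(V_1)\cdot f(V_2)].$$

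The weight is the coefficient of $\varphi(v)\varphi(v')$ in the similarity $f(v)\cdot f(v')$. Perfect reconstruction means $\mathcal A=1$. When $\tau<\infty$, we have $\mathcal A=\sum_i\lambda_i\omega(\varphi_i)$.

### 2.2 Maximum Manifold Capacity Representations

Draw $P$ independent data with views $V_{jk}$. Let $C\in\mathbb R^{P\times D}$ have rows $K^{-1}\sum_kf(V_{jk})$. A *minimizer* is an encoder that minimizes $-\mathbb E\|C\|_*$. Put
$$m=\min(P,D),\qquad p=m/P,\qquad d=m/D.$$
The expected *pretraining percent error* of [1] is $1-\mathbb E\|C\|_*/\sqrt{Pm}$. We work with
$$Y=\sqrt{Kp}\,C,\qquad N(f)=\mathbb E\|Y\|_*,\qquad G=YY^\top,\qquad \Gamma=\mathbb E\,Y^\top Y,\qquad \Sigma=\mathbb E\,ff^\top .$$
The definition of $N$ extends to all square-integrable vector-valued maps. The *noise encoder* ignores the data and outputs an independent uniform unit vector for each view.

Minimizers exist when the joint law of the views is absolutely continuous with respect to the product of its marginals. This holds in both examples if $\tau<\infty$. Indeed, randomized encoders are Young measures, which form a compact set [17]. The loss is continuous on this set, as one sees by approximating both the joint density and the nuclear norm by sums of products.

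If, in addition, the seedless views have no atoms, deterministic encoders are dense [17]. Our asymptotic conclusions then also hold for deterministic encoders whose loss is sufficiently close to the infimum at each $(P,D)$.

## 3 An Information Constraint on Maximum Manifold Capacity Representations

We first show that minimizers spread their norm over many directions, whatever the data. Let $U$ be the partial isometry in the polar decomposition of $Y$, with first row $U_1$. Define
$$h(v)=\sqrt{K/p}\;\mathbb E[U_1\mid V_{11}=v],\qquad \mu=|h|.$$

**Proposition 3.1.** *Every encoder satisfies $N(f)=m\,\mathbb E[h\cdot f]$ and $\mathbb E\,hh^\top\preceq (K/m)I$. If $\tau<\infty$, then $\mathbb E\mu^2\le1+(K-1)\tau/m$. If $f$ is a minimizer, then $h=\mu f$, and every square-integrable $\tilde f$ satisfies*
$$N(\tilde f)\ge N(f)+m\,\mathbb E[\mu f\cdot(\tilde f-f)].\tag{1}$$

*Proof.* Since $\|U\|_{\rm op}\le1$, exchangeability gives
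$$N(\tilde f)\ge\mathbb E\langle U,Y(\tilde f)\rangle=m\,\mathbb E[h\cdot\tilde f],$$
with equality at $\tilde f=f$. For a minimizer, taking $\tilde f=h/|h|$ wherever $h\ne0$ shows that $h=\mu f$. This proves (1).

Exchangeability also gives $\mathbb E\,U_1U_1^\top\preceq I/P$ and $\mathbb E|U_1|^2\le p$. The bound on $\mathbb E\,hh^\top$ follows by conditional Jensen.

The variables $\bar\varphi_i=K^{-1/2}\sum_k\varphi_i(V_{1k})$ are orthogonal, with second moments $a_i=1+(K-1)\lambda_i$. Put $b_i=|\mathbb E\bar\varphi_iU_1|^2/a_i$, with $b_i=0$ if $a_i=0$. Then $b_i\le1/P$, and Bessel's inequality gives $\sum_ib_i\le p$. By Parseval,
$$\mathbb E\mu^2=p^{-1}\sum_ia_ib_i\le1+(K-1)\tau/m.\qquad\blacksquare$$

In particular, every encoder obeys
$$(\mathbb E\|C\|_*)^2\le\frac PK\big(m+(K-1)\tau\big).$$
For the expected loss, this improves the bound $Pm$ of [1, Proposition 3.3] whenever $m>\tau$.

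The next result shows that the nuclear norm always rewards independent noise.

**Proposition 3.2.** *Let $D\ge100$ and $0<t\le1/2$. Let $C$ have rows of norm at most one, and let $\xi$ be uniform on $\mathbb S^{D-1}$. Then*
$$\mathbb E\|C+te_1\xi^\top\|_*\ge\|C\|_*+t^2\sqrt p/5.$$

*Proof.* Pad $C$ with zero rows and write $C=O\Lambda$, with $O^\top O=I_D$ and $\Lambda\succeq0$. Fix a hyperplane orthogonal to $O^\top e_1$, and a unit vector $x$ in it. Then $Ox\perp e_1$. Let $J$ rotate $Ox$ towards $e_1$ through the angle $\vartheta$, fixing their orthogonal complement. Since $e_1^\top O\Lambda O^\top e_1\le1$,
$$\langle JO,\,C+te_1x^\top\rangle\ge\|C\|_*-(1-\cos\vartheta)\beta+t\sin\vartheta,\qquad \beta=1+x^\top\Lambda x.$$
Optimizing $\vartheta$ shows that adding $te_1x^\top$ increases the nuclear norm by at least $\sqrt{\beta^2+t^2}-\beta$. This expression is convex and decreasing in $\beta$.

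Now let $x$ be the direction of the projection of $\xi$ onto the hyperplane. Then $\mathbb E[\xi\mid x]=\kappa x$ for a constant $\kappa\in[1-1/D,1]$. Also
$$\mathbb E\beta\le1+\frac{\sqrt{Pm}}{D-1}\le\frac{2.02}{\sqrt p}.$$
Two applications of Jensen's inequality bound the expected gain below by $\kappa^2t^2/(4.04/\sqrt p+t)$, which is at least $t^2\sqrt p/5$. $\blacksquare$

**Theorem 3.3.** *Put $L=25K^2$. For every distribution of views and all $P,D$, every minimizer satisfies $\Sigma\preceq(L/m)I$.*

*Proof.* The claim is trivial for $D<100$, so assume $D\ge100$. Let $Y^\xi$ and $Y^0$ result from replacing $f(V_{11})$ by an independent uniform $\xi$ and by $0$, respectively.

Fix a measurable set of views. On this set, modify the encoder to output fresh uniform noise with probability $\varepsilon$. The resulting value of $N$ is a polynomial in $\varepsilon$, and optimality makes its derivative at zero nonpositive. Since the set was arbitrary,
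$$\mathbb E\big[\|Y^\xi\|_*-\|Y\|_*\mid V_{11}\big]\le0.$$
Combine this with Proposition 3.2 at $t=1/K$ and with $\|Y\|_*-\|Y^0\|_*\le\langle U,Y-Y^0\rangle$. We obtain
$$\frac{p}{5K^{3/2}}\le\mathbb E\big[\|Y^\xi\|_*-\|Y^0\|_*\mid V_{11}\big]\le\frac pK\,\mu(V_{11}).$$
Thus $\mu^2\ge1/(25K)$ almost surely. Proposition 3.1 gives $\mathbb E[\mu^2ff^\top]\preceq(K/m)I$, which completes the proof. $\blacksquare$

**Corollary 3.4.** *If $\tau<\infty$, every minimizer satisfies*
$$\omega(\varphi)\le L/m,\qquad|\mathcal A|\le L\tau/m,\qquad\|\Gamma\|_{\rm op}\le KL,\qquad\operatorname{Tr}\Gamma=m+O(1).\tag{2}$$
*If only the Shannon information $I(V_1;V_2)$ is assumed finite, it is still true that $\mathcal A\to0$ as $m\to\infty$.*

*Proof.* For (2), use $\omega(\varphi)\le\|\Sigma\|_{\rm op}$, $\Gamma\preceq Km\Sigma$ and $\operatorname{Tr}\Gamma=m(1+(K-1)\mathcal A)$.

For the last claim, the similarity of independent views has second moment $\operatorname{Tr}\Sigma^2\le L/m$. It therefore tends to zero in probability under the product law. Finite Shannon information makes the joint law absolutely continuous, so the same convergence holds under the joint law. Similarities are bounded, so their mean tends to zero. $\blacksquare$

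## 4 Exact Feature Weights in Maximum Manifold Capacity Representations

We now determine how much of each shared feature survives. For $p,d\ge0$, not both zero, and $\Delta\ge0$, define
$$H_{p,d}(\Delta)=\frac1\pi\int_{\max(p,d)}^\infty\sqrt{\frac{(u-p)(u-d)}{u}}\;\frac{du}{(u+\Delta)^2}.$$
For $a>1$, let $\Delta_a(p,d)$ be the unique positive solution of
$$a\,H_{p,d}(\Delta)=H_{p,d}(0).\tag{3}$$

**Proposition 4.1.** *The function $\Delta_a$ is continuous, symmetric, homogeneous of degree one, and strictly increasing in each argument. Moreover, $\Delta_a(p,0)=(a^2-1)p$.*

*Proof.* The integral is continuous in its parameters and decreases strictly to zero in $\Delta$. This gives existence, uniqueness and continuity. Symmetry is immediate, and homogeneity follows by rescaling $u$.

The ratio $H_{p,d}(\Delta)/H_{p,d}(0)$ is the mean of the increasing function $u^2/(u+\Delta)^2$ under the density proportional to $u^{-5/2}\sqrt{(u-p)_+(u-d)_+}$. Raising $p$ to $p'$ reweights this density by $\sqrt{(u-p')_+/(u-p)}$, which is nondecreasing and nonconstant. The mean therefore increases strictly, and so does the root of (3).

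Finally, $H_{p,0}(\Delta)=1/(2\sqrt{p+\Delta})$. $\blacksquare$

**Theorem 4.2.** *Fix $K$ and a distribution of views with $\tau<\infty$. Take any sequence $(P,D)$ with $m\to\infty$, and any corresponding minimizers. Let $\varphi$ be a unit eigenfunction of $T$ with eigenvalue $\lambda\neq0$, and put $a=1+(K-1)\lambda$. Then*
$$\omega(\varphi)=\begin{cases}\dfrac{1+o(1)}{a}\left(\dfrac1D+\Delta_a\Big(\dfrac1P,\dfrac1D\Big)\right)&\text{if }\lambda>0,\\[2mm] o(1/m)&\text{if }\lambda<0.\end{cases}$$
*Consequently, with $a_i=1+(K-1)\lambda_i$,*
$$\mathcal A=(1+o(1))\sum_{\lambda_i>0}\frac{\lambda_i}{a_i}\left(\frac1D+\Delta_{a_i}\Big(\frac1P,\frac1D\Big)\right).\tag{4}$$
*The expected pretraining percent error is $1-2H_{p,d}(0)/\sqrt K+o(1)$.*

Three special cases are explicit.

| Regime | Weight for $\lambda>0$ | Limiting percent error |
|---|---|---|
| $P\ll D$ | $(a-1/a)/P$ | $1-1/\sqrt K$ |
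| $P=D$ | $(1+\Delta)/(aP)$, where $\int_0^1\frac{1-t^2}{(1+\Delta t^2)^2}\,dt=\frac2{3a}$ | $1-8/(3\pi\sqrt K)$ |
| $P\gg D$ | $a/D$ | $1-1/\sqrt K$ |

Since $H_{p,d}(0)$ decreases in each argument, the limiting error peaks at $P=D$, as observed in [1]. The asymptotic weights have no such peak: by Proposition 4.1 they decrease strictly in both $P$ and $D$.

Appendix A contains the proof. The idea is that each view has a unit budget of squared norm. Averaging over views preserves a feature of eigenvalue $\lambda$ better than independent noise, by a factor $a$ in second moment. The nuclear norm has diminishing returns in each direction, so the encoder spends on a feature until its marginal return equals that of noise. Equation (3) expresses this balance.

One feature changes the loss by a fraction $O(1/m)$, which is too small to read from a limiting spectral law. We therefore compare a minimizer with a modification of itself in two coordinates. The unknown contribution of the other coordinates cancels.

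## 5 A Quadratic Scaling Law in Maximum Manifold Capacity Representations

Small alignment could be harmless if the similarities of unrelated views were smaller still. The following quantity makes this comparison.

**Definition 5.1 (Similarity Signal-to-Noise Ratio).** Let $\sigma^+=f(V_1)\cdot f(V_2)$, and let $\sigma^-=f(V)\cdot f(V')$ for independent views $V,V'$. Define
$$\mathrm{SNR}=\frac{(\mathbb E\sigma^+-\mathbb E\sigma^-)^2}{\operatorname{Var}\sigma^-}.$$

Rescaling the similarities leaves this ratio unchanged. By Cauchy–Schwarz it is at most $\chi^2(V_1;V_2)$, so constant order is the best possible.

**Theorem 5.2.** *Suppose $\tau<\infty$ and $T$ has a mean-zero eigenfunction with positive eigenvalue. There are $c,c',m_0>0$, depending only on $K$ and the data, such that every minimizer with $m\ge m_0$ satisfies*
$$c\,\frac{D}{D+m^2}\le\mathrm{SNR}\le c'\,\frac{D}{D+m^2}.$$

*Proof.* The difference $\mathbb E\sigma^+-\mathbb E\sigma^-$ is the sum of $\lambda_i\omega(\varphi_i)$ over the nonconstant eigenfunctions. It has order $1/m$, by Theorem 4.2, (2) and dominated convergence. It remains to prove $\operatorname{Var}\sigma^-\asymp1/D+1/m^2$. We use
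$$\|\operatorname{Cov}f\|_F^2\le\operatorname{Var}\sigma^-\le\operatorname{Tr}\Sigma^2.$$

*Lower bound.* The left side is at least $(1-L/m)^2/D$. It is also at least $\omega(\varphi)^2\asymp m^{-2}$, where $\varphi$ is the assumed eigenfunction.

*Upper bound.* If $P\ge D$, Theorem 3.3 gives $\operatorname{Tr}\Sigma^2\le L/D$. Suppose $P<D$, and let $q(x)=(\sqrt x-1)^2$. Then
$$2N(f)=P+\operatorname{Tr}\Gamma-\mathbb E\operatorname{Tr}q(G).$$
The noise encoder has $\operatorname{Tr}\Gamma=P$. Its off-diagonal Gram entries have mean zero and variance $1/D$, and its diagonal entries have mean one and variance at most $2/D$. Since $q(x)\le(x-1)^2$, it has $\mathbb E\operatorname{Tr}q(G)\le2P^2/D$. By optimality and (2), a minimizer therefore satisfies
$$\mathbb E\operatorname{Tr}q(G)\le2P^2/D+O(1).\tag{5}$$

Let $G_0$ be the off-diagonal part of $G$, and put $Q=\mathbb E\|G_0\|_F^2=(1-1/P)\operatorname{Tr}\Gamma^2$. Since $2q(x)\ge(x-1)^2/(x+1)$, completing the square gives, for every $t$,
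$$2\operatorname{Tr}q(G)\ge2t\operatorname{Tr}[(G-I)G_0]-t^2\operatorname{Tr}[G_0(G+I)G_0].$$
Independence of the rows gives $\mathbb E\operatorname{Tr}G_0^3\le\|\Gamma\|_{\rm op}Q$, and $G_{jj}\le K$. The right side thus has expectation at least $Q\,(2t-t^2(KL+K+1))$. Choosing $t=1/(KL+K+1)$ and using (5) yields $\operatorname{Tr}\Gamma^2=O(1+P^2/D)$.

Finally,
$$\Gamma-m\Sigma=m(K-1)\sum_i\lambda_i\,\mathbb E[\varphi_if]\,\mathbb E[\varphi_if]^\top$$
has Frobenius norm at most $KL\tau$. Hence $\operatorname{Tr}\Sigma^2=O(1/m^2+1/D)$. $\blacksquare$

When both parameters grow, the ratio stays bounded away from zero **if and only if $D\gtrsim P^2$**. Proportional growth gives a ratio of order $1/P$.

At a given large batch size, the dependence on dimension is non-monotonic. The ratio falls like $1/D$ until $D\asymp P$, then rises like $D/P^2$ until $D\asymp P^2$. Thus $D\asymp P$ is the worst scale for cosine similarity as well as for the pretraining error.

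## 6 Multi-Modality in Maximum Manifold Capacity Representations

For image-text pairs, (4) applies with $\lambda_i=\rho_i$ and $a_i=1+\rho_i$. The asymptotic alignment decreases with batch size, which agrees with the trend in [1, Figure 7]. That trend can therefore occur at the global optimum, with no failure of optimization. Increasing $D$ lowers the asymptotic alignment further.

Two encoders have one additional option: they can place their noise in different subspaces. Define $\mathrm{SNR}_\times$ as in Definition 5.1, with $\sigma^-$ computed from an independent image and caption. Let $M_{\rm im}$ and $M_{\rm tx}$ be the covariance matrices of the two embeddings, and define their overlap by
$$\mathcal O=\frac{\operatorname{Tr}(M_{\rm im}M_{\rm tx})}{\|M_{\rm im}\|_F\|M_{\rm tx}\|_F}\in[0,1].$$

**Proposition 6.1.** *If $\sum_i\rho_i<\infty$, every minimizer satisfies $\mathrm{SNR}_\times\cdot\mathcal O=O(D/m^2)$ as $m\to\infty$.*

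*Proof.* By Theorem 3.3, each modality's mean has squared norm at most $2L/m$. Together with (2), this makes the numerator of $\mathrm{SNR}_\times$ of order at most $m^{-2}$. Its denominator is at least $\operatorname{Tr}(M_{\rm im}M_{\rm tx})$. Each covariance has Frobenius norm at least $(1-2L/m)/\sqrt D$. $\blacksquare$

If $D=o(P^2)$ and $m\to\infty$, retaining a constant cross-modal ratio therefore requires $\mathcal O\to0$. This would be a covariance analogue of the modality gap of [13]. We do not determine which factor becomes small.

## 7 Relationship to the Duality of Samples and Dimensions

Garrido et al. [12] relate sample-contrastive and dimension-contrastive objectives, and [1, Section 8] places MMCR between the two families. Theorem 4.2 gives a quantitative form of this duality for minimizers. For $\lambda>0$,
$$a\,\omega(\varphi)-\frac1D=\Delta_a\Big(\frac1P,\frac1D\Big)+o(1/m).$$
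The left side is the feature's strength after view averaging, minus the isotropic level. The leading term on the right is symmetric in batch size and dimension, although the rows of $C$ are independent samples and its columns are learned.

## 8 Discussion

With finite shared information, large-scale MMCR minimizers spend almost all their norm on components that the views do not share. Every positively correlated eigenfunction retains an explicit weight of order $1/\min(P,D)$. Comparing these weights with similarity fluctuations of order $D^{-1/2}$ gives the quadratic scaling law.

These results concern global minimizers of the population loss, with the data distribution fixed as $P$ and $D$ grow. We have run no experiments, and we do not claim that existing networks reach this regime. Our signal-to-noise ratio describes output similarities and does not determine top-1 accuracy or linear-probe performance. We also do not explain the poor accuracy at the smallest batch sizes in [1].

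## Appendix A: Proof of Theorem 4.2

The proof uses classical leave-one-out resolvent identities [15]. Concentration is usually obtained from assumptions on the coordinates. Here we derive it from optimality.

### A.1 Notation

It suffices to work along subsequences on which $m/P$ and $m/D$ converge. **In this appendix, $p$ and $d$ denote their limits**, so $\max(p,d)=1$. For $s>0$, let $r=r(s)$ be the positive solution of
$$\frac1r=s^2+\frac p{1+dr},\tag{6}$$
and define the strictly concave function
$$g(x)=\frac1\pi\int_0^\infty\log(1+xr)\,ds.$$
With $u=d+1/r$, equation (6) reads $s^2=(u-p)(u-d)/u$, where $u>\max(p,d)$. Integration by parts gives
$$g'(d+\Delta)=\frac1\pi\int_0^\infty\frac{ds}{u+\Delta}=H_{p,d}(\Delta).\tag{7}$$

For a matrix $B$, write $R_B=(BB^\top+s^2I)^{-1}$, and put $R=R_Y$. For $\sigma\ge0$ we have $\int_0^\infty\log(1+\sigma^2/s^2)\,ds=\pi\sigma$. Appending columns $M$ to $B$ therefore gives
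$$\|[B,M]\|_*-\|B\|_*=\frac1\pi\int_0^\infty\log\det(I+M^\top R_BM)\,ds.\tag{8}$$

We use (8) with at most two columns and with $\mathbb E\|M\|_F^2=O(1)$. The integrand then lies between $0$ and $2\log(1+\|M\|_F^2/s^2)$. By uniform integrability and dominated convergence, an error that vanishes in probability for each $s$ changes the expectation of (8) by $o(1)$. In particular, $B$ and $M$ may be perturbed by matrices whose Frobenius norms vanish in $L^2$, because $\|R_B-R_{B'}\|_{\rm op}\le s^{-3}\|B-B'\|_{\rm op}$.

### A.2 The Bulk of a Minimizer

**Lemma A.1.** *For minimizers, $R_{11}\to r(s)$ in probability for every $s>0$, and $\mu\to2g'(d)$ in $L^1$.*

*Proof.* Let $y$ be the first row of $Y$, and let $Y_-$ consist of the other rows. Put $S=(Y^\top Y+s^2I)^{-1}$ and $S_-=(Y_-^\top Y_-+s^2I)^{-1}$. Then
$$s^2R_{11}=\frac1{1+y^\top S_-y},\qquad Sy=s^2R_{11}S_-y,\qquad |y|^2\le Km/P.\tag{9}$$

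*The case $p=0$.* Here $r=s^{-2}$ and $g(x)=\sqrt x$, so (9) proves the first claim. Eventually $m=D$. The noise encoder has $\mathbb E\,Y^\top Y=I$ and
$$\mathbb E\|Y^\top Y-I\|_F^2\le P\,\mathbb E|y|^4=o(m).$$
Its value of $N$ is therefore at least $m-o(m)$. For a minimizer, Proposition 3.1 now gives $\mathbb E\mu\ge1-o(1)$ and $\mathbb E\mu^2\le1+o(1)$. Hence $\mu\to1=2g'(1)$ in $L^2$.

From now on assume $p>0$, so that $P\asymp m$.

*Step 1: the spectrum.* We use the Marchenko–Pastur theorem [14] in the following form. For a $P\times D$ matrix with independent $\mathcal N(0,m/(PD))$ entries, the expected spectral distribution of the row Gram matrix converges to a law $\nu$ satisfying
$$\int\frac{d\nu(x)}{x+s^2}=r,\qquad\nu((0,\infty))=p.$$
When $d=0$, this law is the point mass at one. Its logarithmic transform is, as in [16],
$$F(s):=\int\log(1+x/s^2)\,d\nu=s^2r-1-\log(s^2r)+\frac pd\log(1+dr).$$
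The last term means $pr$ when $d=0$. To check the formula, note that both sides vanish at infinity and have derivative $r-s^{-2}$ with respect to $s^2$.

Rows of the noise encoder are rotation invariant, and their lengths converge to $\sqrt p$ in $L^2$. Couple them with Gaussian rows having the same directions, and use $\|\cdot\|_*\le\sqrt P\|\cdot\|_F$. This shows that a minimizer satisfies
$$\liminf N(f)/P\ge\int\sqrt x\,d\nu.\tag{10}$$

For an upper bound, expand the determinant into principal minors. Independence of the rows and Cauchy–Binet give
$$\mathbb E\det(I+G/s^2)=\sum_{k\le P}\frac{P!}{(P-k)!}\,\frac{e_k(\Gamma)}{(Ps^2)^k},$$
where $e_k$ is the $k$-th elementary symmetric function of the eigenvalues. For $z>0$ we have $1/(P-k)!\le e^zz^{k-P}$. Taking $z=Ps^2r$, Jensen's inequality and Stirling's formula yield
$$\frac1P\,\mathbb E\log\det(I+G/s^2)\le s^2r-1-\log(s^2r)+\frac1P\log\det(I+r\Gamma)+o(1).$$
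The function $\ell\mapsto\log(1+r\ell)$ is strongly concave on $[0,KL]$. Expand it about $m/D$ and use (2). For some $c(s)>0$,
$$\frac1P\,\mathbb E\log\det(I+G/s^2)\le F(s)-\frac{c(s)}P\Big\|\Gamma-\frac mDI\Big\|_F^2+o(1).\tag{11}$$

The expected spectral distributions of $G$ have bounded first moments. They are therefore tight, and both $\sqrt x$ and $\log(1+x/s^2)$ are uniformly integrable. By (11), any limit point has logarithmic transform at most $F$. Integrating in $s$ and comparing with (10) forces equality for every $s$. The logarithmic transform determines the law, so the expected spectral distribution converges to $\nu$. Then (11) gives
$$\|\Gamma-(m/D)I\|_F^2=o(P).\tag{12}$$

*Step 2: the diagonal entry.* The matrix $I-s^2S_-$ is a positive contraction of rank less than $P$. By Step 1 and interlacing, its expected trace is $P(1-s^2r)+o(P)$. Using (2), (12) and (6),
$$s^2\,\mathbb E[y^\top S_-y]=\frac{s^2}P\,\mathbb E\operatorname{Tr}(\Gamma S_-)\longrightarrow p-d(1-s^2r)=\frac p{1+dr}.$$
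Thus the bounded variable $1+y^\top S_-y$ has mean tending to $1/(s^2r)$. By (9) and Step 1, its reciprocal has mean tending to $s^2r$. Strong convexity of $1/x$ on bounded intervals forces convergence in probability. Hence $R_{11}\to r$.

*Step 3: the multiplier.* Put $\bar S=\mathbb ES_-$. For any function $\epsilon$ with $|\epsilon|\le1$, let $\Theta=\mathbb E[\epsilon(V)ff^\top]$. Then
$$\|\Theta\|_*\le1,\qquad\|\Theta\|_{\rm op}\le L/m,\qquad\|\Theta\|_F^2\le L/m.$$
Take the trace of $I=s^2S+SY^\top Y$ against $\Theta$. By (9),
$$\operatorname{Tr}\Theta=s^2\,\mathbb E\operatorname{Tr}(\Theta S)+P\,\mathbb E[s^2R_{11}\,y^\top\Theta S_-y].$$
Replacing $S$ by $S_-$ costs $O(1/m)$, since their difference has rank one. The variable $Py^\top\Theta S_-y$ is bounded, so replacing $R_{11}$ by $r$ costs $o(1)$. The last term becomes $s^2r\operatorname{Tr}(\Theta\bar S\Gamma)$. By (12),
$$\operatorname{Tr}\Theta=s^2(1+dr)\operatorname{Tr}(\Theta\bar S)+o(1),$$
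uniformly in $\epsilon$. Equivalently,
$$f^\top\bar Sf\longrightarrow\frac1{s^2(1+dr)}\quad\text{in }L^1.\tag{13}$$

Now $U_1=\frac2\pi\int_0^\infty Sy\,ds$. Let $U_1^\varepsilon$ be the integral restricted to $[\varepsilon,1/\varepsilon]$, and put
$$j_\varepsilon(x)=\frac2\pi\int_\varepsilon^{1/\varepsilon}\frac{\sqrt x}{x+s^2}\,ds\in[0,1].$$
Since $G$ has rank at most $m$,
$$\mathbb E|U_1-U_1^\varepsilon|^2\le\frac mP-\frac1P\,\mathbb E\operatorname{Tr}j_\varepsilon(G)\longrightarrow p-\int j_\varepsilon\,d\nu.$$
The last expression tends to zero with $\varepsilon$.

By Proposition 3.1, $\mu(V_{11})=\sqrt{KP/m}\;\mathbb E[f(V_{11})\cdot U_1\mid V_{11}]$. By (9) and Step 2, the contribution of $U_1^\varepsilon$ is, up to $o(1)$ in $L^1$,
$$\frac2\pi\int_\varepsilon^{1/\varepsilon}s^2r\;f^\top\bar S\big(f+(K-1)Tf\big)\,ds.$$
We have $\mathbb E|Tf|^2=\sum_i\lambda_i^2\omega(\varphi_i)\to0$. By (13), this contribution converges to $\frac2\pi\int_\varepsilon^{1/\varepsilon}r/(1+dr)\,ds$. Letting $\varepsilon\to0$ gives $\mu\to2g'(d)$. $\blacksquare$

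Since $\mathbb E\|C\|_*/\sqrt{Pm}=\mathbb E\mu/\sqrt K$, this lemma and (7) prove the formula for the percent error.

### A.3 Uncorrelated Columns

**Lemma A.2.** *Let $B$ be a matrix and $b,n$ be columns such that the $P$ rows $(B_j,b_j,n_j)$ are i.i.d. Suppose that:*

- *$\|P\,\mathbb EB_1B_1^\top\|_{\rm op}=O(1)$ and $(R_B)_{11}\to r$ in probability;*
- *$Pb_1^2$ is uniformly integrable and $P\,\mathbb En_1^2=O(1)$;*
- *$\mathbb E[b_1B_1]=0$ and $P\,\mathbb E[b_1n_1]\to c$.*

*Then $b^\top R_Bn\to cr$ in probability.*

*Proof.* A minus subscript denotes deletion of the first row. Put $\gamma=B_-^\top R_{B_-}n_-$ and $\tilde n=n_1-B_1\cdot\gamma$, and define $\tilde b$ in the same way. The vector $\gamma$ is independent of the first row, and $|\gamma|\le|n_-|/(2s)$. Thus $\mathbb E\tilde n^2$ and $\mathbb E\tilde b^2$ are $O(1/P)$.

Let $Z=b^\top R_Bn$ and $Z_-=b_-^\top R_{B_-}n_-$. Block inversion gives
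$$(R_Bn)_1=(R_B)_{11}\tilde n,\qquad Z-Z_-=(R_B)_{11}\tilde b\tilde n.$$
Hence $W=\tanh(Z-cr)$ and $W_-=\tanh(Z_--cr)$ differ by a quantity that vanishes in probability. By exchangeability,
$$\mathbb E[ZW]=P\,\mathbb E[b_1(R_B)_{11}\tilde nW]=rP\,\mathbb E[b_1\tilde nW_-]+o(1).$$
The second equality uses Cauchy–Schwarz and the uniform integrability of $Pb_1^2$. The pair $(\gamma,W_-)$ is independent of the first row, and $\mathbb E[b_1B_1]=0$. The right side is therefore $cr\,\mathbb EW+o(1)$. We conclude that $\mathbb E[(Z-cr)\tanh(Z-cr)]\to0$, which proves the claim. $\blacksquare$

### A.4 Modifying Two Coordinates

Write $\mathbb E[\varphi f]=\theta e/\sqrt m$, where $e$ is a unit vector, so that $\theta^2=m\,\omega(\varphi)\le L$. Pass to a subsequence on which $\theta$ converges, and put $x=\lim a\theta^2$.

First suppose $a>1$. Draw one uniform unit vector $\xi\perp e$, independent of the batch and common to all views. Each value of $\xi$ will give a competitor to $f$, and all expectations below, including values of $N$, are averaged over $\xi$. Decompose
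$$f=f_0+\frac{\theta\varphi+\psi}{\sqrt m}\,e+\frac\zeta{\sqrt m}\,\xi,\qquad f_0\perp e,\xi.$$
By the choice of $e$, both $\psi$ and $f_0$ are orthogonal to $\varphi$ in $L^2$. Also $\mathbb E\psi^2\le L$. The moments of a uniform unit vector give $\mathbb E\zeta^2\to d$ and $\mathbb E\zeta^4=O(1)$.

Attach a fresh independent sign $\chi$ to each view. This changes neither the class of randomized encoders nor $\mu$. For constants $t,w\ge0$, define
$$f'=f_0+\frac{t\chi+\psi}{\sqrt m}\,e+\frac{\sqrt w\,\varphi}{\sqrt m}\,\xi.$$
This moves the feature into its own coordinate and puts noise in its old place. The normalization defect is
$$\delta:=m(|f'|^2-1)=t^2+2t\chi\psi+(w-\theta^2)\varphi^2-2\theta\varphi\psi-\zeta^2.$$
The term $\psi^2$ has cancelled, so $\delta$ is uniformly integrable. Its mean tends to $t^2+w-x/a-d$.

*The cost of normalization.* We claim that
$$N(f')-N(f)\le g'(d)\,\mathbb E\delta+o(1).\tag{14}$$

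Let $\Omega=\{\mu>2g'(d)+1\}$, whose probability tends to zero by Lemma A.1. Outside $\Omega$, put $\alpha=2/(1+|f'|^2)$ and $f''=\alpha f'$. On $\Omega$, put $\alpha=1$ and $f''=f$.

We have $|f''|\le1$, so $f''$ is the conditional mean of a randomized encoder. Convexity of the nuclear norm and optimality give $N(f'')\le N(f)$.

Outside $\Omega$ we have $m(\alpha-1)=-\alpha\delta/2$. Moreover, $0<\alpha\le2$ and $\alpha\to1$ in probability. By (1), Lemma A.1 and uniform integrability,
$$N(\alpha f)\ge N(f)+m\,\mathbb E[\mu(\alpha-1)]=N(f)-g'(d)\,\mathbb E\delta+o(1).$$
It follows that $N(f'')-N(\alpha f)\le g'(d)\,\mathbb E\delta+o(1)$.

Next,
$$m\,\mathbb E|\alpha f-f|^2\le\mathbb E\big[|\delta|\,|\alpha-1|\big]\to0,$$
$$m\,\mathbb E|f''-f'|^2\le2\,\mathbb E\big[|\delta|\,|\alpha-1|\big]+\mathbb E\big[\mathbf 1_\Omega\,m|f-f'|^2\big]\to0.$$
The last limit holds because $m|f-f'|^2=(\theta\varphi-t\chi)^2+(\zeta-\sqrt w\varphi)^2$ is uniformly integrable. Every map $\tilde f$ satisfies $\mathbb E\|Y(\tilde f)\|_F^2\le Km\,\mathbb E|\tilde f|^2$, so the corresponding matrix perturbations vanish in $L^2$.

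The maps $f''$ and $\alpha f$ have the same component $\alpha f_0$ orthogonal to $e$ and $\xi$. Applying (8) to each, with this common base matrix, gives
$$N(f'')-N(\alpha f)=N(f')-N(f)+o(1).$$
This proves (14).

*The gain from the new columns.* For a scalar function $\eta$, let $[\eta]$ be the column with entries $(PK)^{-1/2}\sum_k\eta(V_{jk})$. Then
$$\mathbb E\,[\eta]^\top[\eta']=\langle\eta,(I+(K-1)T)\eta'\rangle.$$
Let $B=Y(f_0)$. Both $[\varphi]$ and $[\chi]$ are uncorrelated with its columns. The matrix $R_B-R$ is positive with trace at most $2/s^2$, so exchangeability and Lemma A.1 give $(R_B)_{11}\to r$.

Lemma A.2 applies along every sequence of choices of $\xi$, and hence also when $\xi$ is random. It gives
$$[\varphi]^\top R_B[\varphi]\to ar,\qquad[\chi]^\top R_B[\chi]\to r,$$
and shows that all three cross terms among $[\varphi],[\chi],[\psi]$ vanish in probability. The remaining term $X=[\psi]^\top R_B[\psi]$ is nonnegative and has bounded mean. We will not need its limit.

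For $f'$, the integrand of (8) is therefore
$$\log(1+X+t^2r)+\log(1+awr),\tag{15}$$
up to an error that vanishes in probability.

For $f$, first append the $e$-column. It contributes $\log(1+X+xr)$, up to the same kind of error. Then append $Y\xi$, which contributes exactly $-\log(1-\xi^\top Y^\top RY\xi)$. There are two cases.

- If $p>0$, the matrix $Y^\top RY$ is a contraction independent of $\xi$. The quadratic form has conditional variance $O(1/D)$ and conditional mean $(P-s^2\operatorname{Tr}R)/D+O(1/D)$. This mean tends to $dr/(1+dr)$ by Lemma A.1 and (6). The contribution thus tends to $\log(1+dr)$.
- If $p=0$, the contribution is at most $\log(1+|Y\xi|^2/s^2)$, and $\mathbb E|Y\xi|^2\le\operatorname{Tr}\Gamma/(D-1)\to1$. By Jensen, its expectation is at most $\log(1+dr)+o(1)$.

Choose $t^2=\min(x,d)$ and put $\bar x=\max(x,d)$. For every $X\ge0$,
$$(1+X+xr)(1+dr)\le(1+X+t^2r)(1+\bar xr),$$
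since the difference is $Xr(x-d)_+$. Comparing with (15) eliminates $X$ and gives
$$N(f')-N(f)\ge g(aw)-g(\bar x)-o(1).\tag{16}$$

*Conclusion for positive eigenvalues.* Put $\Phi(z)=g(z)-g'(d)z/a$. Combining (14) and (16), and rearranging, gives
$$\Phi(aw)-\Phi(\bar x)+g'(d)\,(1-1/a)\,(d-x)_+\le0\qquad\text{for every }w\ge0.$$
By (3) and (7), the strictly concave function $\Phi$ has the unique maximizer $z_*=d+\Delta_a(p,d)>d$. Taking $aw=z_*$ forces $\bar x=z_*$, and therefore $x=z_*$. Thus
$$m\,\omega(\varphi)\longrightarrow\frac{d+\Delta_a(p,d)}a.$$
Continuity and homogeneity of $\Delta_a$ give the stated formula.

*Negative eigenvalues.* If $a<1$, change only the $e$-coordinate, replacing $\theta\varphi+\psi$ by $\sqrt a\,\theta\chi+\psi$. By Lemma A.2 and (8), $N(f')-N(f)\to0$. The proof of (14) applies unchanged, now with $\mathbb E\delta=(a-1)\theta^2$. Since $g'(d)>0$, this forces $\theta\to0$.

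Finally, $|m\lambda_i\omega(\varphi_i)|\le L|\lambda_i|$ by (2). Dominated convergence in $\mathcal A=\sum_i\lambda_i\omega(\varphi_i)$ proves (4). $\blacksquare$
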